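# Closing the Loop and the Gap: Exact Limits of Active Learning for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a linear dynamical system must be excited, under an input power constraint, before it can be singled out from a finite hypothesis class with error probability $\delta$. Chatzikiriakos, Jamieson and Iannelli (2025) bounded this time up to an instance-dependent factor. We find the exact coefficient of $\log(1/\delta)$, over all feedback algorithms and without stability or controllability assumptions. For the mean stopping time it is $1/R$, where $R$ is the value of a semidefinite program, and one algorithm attains it for every system in the class. For the time by which an algorithm stops with probability $1-\delta$, the criterion of the earlier work, we characterize all simultaneously attainable coefficients. They can exceed $1/R$ by any factor, and in general no algorithm is optimal for all systems at once. When $R=\infty$, the optimal mean stopping time is of order $\log^{1/q}(1/\delta)$ for an explicit integer $q$, or of order $\log\log(1/\delta)$. In the latter case we determine it up to an additive constant.

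## 1 Introduction

In fault diagnosis and multiple-model control, the plant is known to be one of finitely many candidates, and an experiment has to reveal which one. The experimenter chooses the input and wants a reliable answer quickly. To judge whether a design method is worth its cost, one needs to know the duration of the best possible experiment.

For linear systems, the strongest results we know are those of Chatzikiriakos, Jamieson and Iannelli (2025), cited below as CJI. Their Theorem 3.1 is a sample complexity lower bound. Their Theorem 4.3 gives an upper bound of a similar form for a certainty-equivalence algorithm as $\delta\to0$. Appendix A discusses further literature.

These results leave several gaps. The two bounds differ by a factor that depends on the instance and on an epoch length, and the discrepancy grows for unstable systems. The lower bound is computed for inputs independent of the noise, so it does not cover feedback. The design step is also non-convex. We therefore ask:

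- **Q1)** What is the exact sample complexity when arbitrary feedback is allowed?
- **Q2)** Can one algorithm attain it for every system in the class?
- **Q3)** How much does feedback add to open-loop design?
- **Q4)** What changes when the system is not stable?

Our contributions are the following.

1. We prove finite-sample lower bounds for all feedback algorithms (Theorem 3.1).
2. We match their leading constants, both for the mean stopping time and for the high-probability criterion of CJI. For the latter we find the whole trade-off between the candidates (Theorem 3.3, our main result). The designs come from convex programs.
3. For stable systems, feedback at most doubles the information rate, and the factor two is attained (Proposition 3.2).
4. We determine when the mean sample complexity is $o(\log(1/\delta))$ and give its order in every such case (Theorem 3.4).

*Notation.* We write $L=\log(1/\delta)$, $a\wedge b=\min\{a,b\}$ and $1/\infty=0$. A matrix is stable if its spectral radius is below one. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on all problem data except $\delta$. Asymptotic statements refer to $\delta\to0$.

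## 2 Preliminaries

The class $\mathcal S$ consists of $N+1\ge2$ distinct known systems $\theta_i=[A_i\ \ B_i]$, $i=0,\dots,N$. Under $\mathbb P_i$,

$$x_{t+1}=A_ix_t+B_iu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I),\tag{1}$$

with $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^{n_u}$. A known noise covariance $\Sigma_w\succ0$ reduces to this case through $x\mapsto\Sigma_w^{-1/2}x$.

An algorithm chooses $u_t$ from $x_0,\dots,x_t$ and its own randomness. It halts at a stopping time $\tau$ and returns an index $\hat\imath$. All algorithms must respect a power budget $\gamma^2>0$.

**Assumption 1 (Input power).** For all $i$ and $T$,

$$\mathbb E_i\sum_{t<\tau\wedge T}\|u_t\|^2\le\gamma^2\,\mathbb E_i[\tau\wedge T].\tag{2}$$

This is the expected power bound of CJI, imposed for as long as the experiment runs. It holds in particular if $\sum_{t<T}\|u_t\|^2\le\gamma^2T$ for all $T$ on every trajectory.

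**Definition 1.** An algorithm is *$\delta$-correct* if $\mathbb P_i[\tau<\infty,\ \hat\imath=i]\ge1-\delta$ for all $i$. Its *deadline* under system $i$ is $T_i=\min\{T:\mathbb P_i[\tau>T]\le\delta\}$.

The upper bounds of CJI concern $T_i$. We study both $T_i$ and $\mathbb E_i\tau$.

Let $z_t=(x_t,u_t)$ and $\Delta_{ij}=\theta_i-\theta_j$. When the pair is clear, we write $\Delta_{ij}=[\Delta A\ \ \Delta B]$. Under $\mathbb P_i$, the log-likelihood ratio of $i$ against $j$ after $T$ steps is

$$\ell_{ij}(T)=\tfrac12V_{ij}(T)+\sum_{t<T}w_t^\top\Delta_{ij}z_t,\qquad V_{ij}(T)=\sum_{t<T}\|\Delta_{ij}z_t\|^2.\tag{3}$$

We call $\Delta_{ij}z_t$ the *residual*. Two structural notions will be needed.

*Equivalent systems.* For $j\ne i$, write $j\sim i$ if $A_i^tB_i=A_j^tB_j$ for all $t\ge0$, and $j\not\sim i$ otherwise. A controllable system is equivalent to no other.

*Slow and fast alternatives.* Let $\mathcal V_i$ be the real invariant subspace of $A_i$ belonging to its eigenvalues of modulus at least one. An index $j\neq i$ is *slow* for $i$ if $\Delta A$ vanishes on $\mathcal V_i$, and *fast* otherwise. Let the rows of $\Pi_i$ be an orthonormal basis of $\mathcal V_i^\perp$, and put

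$$S_i=\operatorname{diag}(\Pi_i,I),\qquad \bar\theta_i=[\bar A_i\ \ \bar B_i]=[\Pi_iA_i\Pi_i^\top\ \ \Pi_iB_i].$$

Then $\bar A_i$ is stable and $\Pi_i\theta_i=\bar\theta_iS_i$. So under $\mathbb P_i$ the *reduced state* $\bar x_t=\Pi_ix_t$ obeys (1) with $\bar\theta_i$ in place of $\theta_i$. For slow $j$ the residual equals $\Delta_{ij}S_i^\top\bar z_t$, where $\bar z_t=S_iz_t$. If $A_i$ is stable, every alternative is slow and we take $\Pi_i=I$.

## 3 How fast can a feedback experiment identify the system?

### 3.1 Sample complexity lower bounds

Let $d_{ij}(Z)=\frac12\operatorname{tr}(\Delta_{ij}Z\Delta_{ij}^\top)$, where $Z$ has blocks $Z_{xx},Z_{xu},Z_{ux},Z_{uu}$. For a nonempty set $J$ of alternatives to $i$, define the *information rate*

$$R_i(J)=\sup\Big\{\min_{j\in J}d_{ij}(Z):\ Z\succeq0,\ \ Z_{xx}\preceq\theta_iZ\theta_i^\top+I,\ \ \operatorname{tr}Z_{uu}\le\gamma^2\Big\}.\tag{4}$$

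We write $R_i$ when $J$ contains all $j\ne i$. This is a semidefinite program in a matrix of size $n_x+n_u$, and the block $Z_{xu}$ accounts for feedback. Its value is positive, and it is infinite exactly when all $j\in J$ are fast (Lemma B.1).

No input affects the likelihood ratio of two equivalent systems. Such pairs are governed by their Chernoff information rate

$$\chi_{ij}=\sup_{T\ge1}\ \max_{\xi\in[0,1]}\ \frac1{2T}\log\det\big((1-\xi)\Omega_i(T)+\xi\,\Omega_j(T)\big).\tag{5}$$

Here $\Omega_i(T)$ is the matrix of the quadratic form $\sum_{t<T}\|x_{t+1}-A_ix_t\|^2$ in $(x_1,\dots,x_T)$, with $x_0=0$.

**Theorem 3.1.** *Let $\delta<1/4$. Every $\delta$-correct algorithm satisfies, for all $i$ and $j\ne i$:*

- (a) $\mathbb E_i\tau\ge R_i^{-1}\log\frac1{2.4\delta}$;
- (b) $T_i\ge\big(R_i\wedge R_j(\{i\})\big)^{-1}\log\frac1{4.8\delta}$;
- (c) $T_i\chi_{ij}+8\sqrt{n_xT_i}\ge\log\frac1{360\delta}$ *if $j\sim i$.*

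The proof is in Appendix B.2. The rate $R_j(\{i\})$ is computed along the dynamics of the *wrong* system. It enters because a deadline must also be met on rare trajectories on which system $i$ imitates system $j$.

We next compare $R_i$ with open-loop design. For stable $A_i$, let $F_j(\omega)=\Delta A(e^{\mathrm i\omega}I-A_i)^{-1}B_i+\Delta B$. For a probability vector $p$ on the alternatives, set

$$G(p)=\max_\omega\lambda_{\max}\Big(\sum_jp_jF_j(\omega)^*F_j(\omega)\Big),\qquad W(p)=\sum_jp_j\sum_{t\ge0}\|(A_i-A_j)A_i^t\|_F^2 .$$

Then $R_i^{\rm ol}=\frac12\min_p\big(\gamma^2G(p)+W(p)\big)$ is a long-horizon counterpart of the rate in the lower bound of CJI.

**Proposition 3.2.** *Let $A_i$ be stable. If the input is independent of the noise and $\mathbb E\sum_{t<T}\|u_t\|^2\le\gamma^2T$, then $\min_j\mathbb E_i\ell_{ij}(T)\le TR_i^{\rm ol}$. Moreover,*

$$R_i^{\rm ol}\le R_i\le2R_i^{\rm ol}.$$

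The proof is in Appendix B.4.

**Example 3.1.** Take the scalar systems $\theta_0=[0\ \ 0]$ and $\theta_1=[\frac12\ \ \frac12]$, with $\gamma=1$. Then $R_0^{\rm ol}=\frac14$. Under $\mathbb P_0$, the feedback $u_t=x_t$ has unit power and a residual of unit variance. Hence $R_0=\frac12=2R_0^{\rm ol}$.

### 3.2 Sample complexity upper bounds

#### 3.2.1 Excitation plans

Let $\mathcal Z_i=\{Z\succeq0:Z_{xx}=\bar\theta_iZ\bar\theta_i^\top+I\}$. The *controller* of $Z\in\mathcal Z_i$ is

$$u_t=K\Pi_ix_t+\eta_t,\qquad K=Z_{ux}Z_{xx}^{-1},\qquad\eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Lambda),\quad \Lambda=Z_{uu}-KZ_{xu}.\tag{6}$$

With $\bar A_K=\bar A_i+\bar B_iK$, we have $Z_{xx}=\bar A_KZ_{xx}\bar A_K^\top+\bar B_i\Lambda\bar B_i^\top+I$. Hence $\bar A_K$ is stable, and $Z$ is the stationary covariance of $\bar z_t$ under $\mathbb P_i$.

**Definition 2.** Let $0=r_0<r_1<\dots<r_H$ and $\alpha_h=r_h-r_{h-1}$. A *plan* for $i$ on this grid is a list $Z_1,\dots,Z_H\in\mathcal Z_i$ with

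$$\sum_{g\le h}\alpha_g\operatorname{tr}(Z_g)_{uu}\le\gamma^2r_h\qquad\text{for all }h.\tag{7}$$

The plan *separates $j$ by $r_h$* if $j$ is fast for $i$, or if $\sum_{g\le h}\alpha_g\,d_{ij}(S_i^\top Z_gS_i)\ge1$.

A plan is thus a schedule of controllers, with time measured in units of $L$.

#### 3.2.2 The exact sample complexity

Call $s\in(0,\infty)^{N+1}$ *attainable* if there are $\delta$-correct algorithms, one for each small $\delta$, with $\limsup T_i/L\le s_i$ for all $i$ simultaneously. Define

$$D_i=\min\Big\{R_i,\ \ \min_{j\ne i}R_j(\{i\}),\ \ \min_{j\sim i}\chi_{ij}\Big\}.\tag{8}$$

The last term is absent if no system is equivalent to $i$.

**Theorem 3.3 (Main result).** *Let $\mathcal S$ be any finite class.*

**(a)** *There is a $\delta$-correct algorithm that obeys the power bound on every trajectory and satisfies, for all $i$ simultaneously,*

$$\mathbb E_i\tau\le\frac{L}{R_i}+O(\sqrt L\log L).$$

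*By Theorem 3.1(a), the coefficient $1/R_i$ is optimal.*

**(b)** *Let $r_1<\dots<r_H$ be the distinct entries of $s$. Then $s$ is attainable if and only if*

- *(i) each $i$ has a plan on this grid that separates every $j\ne i$ by $s_i\wedge s_j$, and*
- *(ii) $(s_i\wedge s_j)\chi_{ij}\ge1$ whenever $j\sim i$.*

**(c)** *With infima over all $\delta$-correct algorithms,*

$$\lim_{\delta\to0}\frac{\inf T_i}{L}=\frac1{D_i},\qquad\lim_{\delta\to0}\frac{\inf\max_iT_i}{L}=\frac1{\min_iD_i}.$$

For given $s$, condition (i) consists of $N+1$ semidefinite feasibility problems. Necessity in (b) is proved in Appendix B.3, and the remaining claims in Appendix C.

#### 3.2.3 Systems with infinite information rate

Suppose $R_i=\infty$, so that every $j\ne i$ is fast. By the Jordan decomposition,

$$(A_i-A_j)A_i^t=\sum_\lambda\lambda^tP_\lambda(t)\qquad(t\ge n_x),\tag{9}$$

where $\lambda$ runs over the nonzero eigenvalues of $A_i$ and the $P_\lambda$ are matrix polynomials. We use the following quantities.

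- $\rho_{ij}\ge1$ is the largest $|\lambda|$ with $P_\lambda\ne0$.
- $\kappa_{ij}-1$ is the largest degree of a $P_\lambda$ with $|\lambda|=\rho_{ij}$. For such $\lambda$, $Q_\lambda$ is the coefficient of $t^{\kappa_{ij}-1}$ in $P_\lambda$.
- When $\rho_{ij}=1$, we set $q_{ij}=2\kappa_{ij}+1$ if some $Q_\lambda B_i\ne0$, and $q_{ij}=2\kappa_{ij}$ otherwise.

**Theorem 3.4.** *Let $R_i=\infty$. The following expressions hold both for the infimum of $\mathbb E_i\tau$ over $\delta$-correct algorithms and for the algorithm of Theorem 3.3(a).*

**(a) Explosive case.** *If all $\rho_{ij}>1$, let $(\rho,\kappa)$ be the lexicographically smallest pair $(\rho_{ij},\kappa_{ij})$. The mean stopping time is*

$$\frac{\log L-2(\kappa-1)\log\log L}{2\log\rho}+O(1).$$

**(b) Marginal case.** *Otherwise it is of order $L^{1/q}$, where $q=\min\{q_{ij}:\rho_{ij}=1\}\ge2$.*

The proof, in Appendix D, also measures the value of design. In the explosive case, isotropic white inputs lose only $O(1)$ samples. In the marginal case with odd $q$, they need at least order $L^{1/(q-1)}$ samples, so design improves the exponent.

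## 4 Sequential input design algorithms

Set

$$\beta=\log(3N/\delta),\qquad m=\lceil\log^2\beta\rceil,\qquad b=\lceil\sqrt\beta\log\beta\rceil.$$

To *probe* means to draw $u_t$ uniformly from the sphere of radius $\gamma$, independently of everything so far.

**Algorithm 1 (Input design subroutine).** A plan is given for each system.

1. Probe for $m$ steps, and let $\tilde\imath$ be a maximum likelihood index.
2. Execute the plan of $\tilde\imath$. Segment $h$ consists of $2b$ zero inputs followed by $n_h=\lceil\alpha_h(\beta+b)\rceil$ steps of the controller of $Z_h$. A *guard* replaces a controller input $u_t$ by zero if it would make $\sum_{l\le t}\|u_l\|^2>\gamma^2(t+1-b)$.
3. Probe forever.

Segment $h$ ends at time $t_h=m+\sum_{g\le h}(2b+n_g)=r_hL+O(\sqrt L\log L)$. The power bound holds on every trajectory. By induction, there is even a reserve:

$$\sum_{t<T}\|u_t\|^2\le\gamma^2(T-b)\qquad\text{for }T\ge m+b.\tag{10}$$

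**Algorithm 2 (Optimal mean stopping time).** Run Algorithm 1. Stop and return $k$ as soon as $\ell_{kj}(t)>\beta$ for all $j\ne k$. Step 2 depends on $\tilde\imath$ as follows.

- If $R_{\tilde\imath}<\infty$, use one segment, with $r_1=1/R_{\tilde\imath}$ and the matrix $Z$ of Lemma B.1.
- If $\tilde\imath$ is in the explosive case, skip the step.
- If $\tilde\imath$ is in the marginal case, replace the step by $m$ blocks of length $n=\lceil\beta^{1/q}\rceil$. For each block draw, uniformly and independently, a sign, a standard basis vector $\mathbf e$, and a unit-modulus eigenvalue $e^{\mathrm i\omega}$ of $A_{\tilde\imath}$. Apply $\pm\gamma\cos(\omega t)\,\mathbf e$ for $0\le t<n$.

To meet deadlines, we spend the reserve (10) on a large pulse when the data are inconclusive. Define the block columns

$$O_{ij}=[\Delta A;\ \Delta AA_i;\ \dots;\ \Delta AA_i^{n_x}],\qquad M_{ij}=[\Delta B;\ \Delta AB_i;\ \dots;\ \Delta AA_i^{n_x-1}B_i].$$

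If $M_{ij}=0$, then Cayley–Hamilton and induction on $t$ give $j\sim i$. We can therefore fix a unit vector $v$ with $M_{ij}v\ne0$ for all pairs $j\not\sim i$. The *pulse* at state $x$ is the input $av$, where $a$ maximizes

$$\min_{(j,k):\,k\not\sim j}\|O_{jk}x+aM_{jk}v\|\quad\text{over }a\in c_1\sqrt\beta\cdot\{0,1,\dots,N(N+1)\}.$$

The constant $c_1$ depends only on $\mathcal S$ and is fixed in Appendix C.3.

**Algorithm 3 (Prescribed deadlines $s$).** Run Algorithm 1 with the plans of Theorem 3.3(b)(i), inserting $2b$ zero inputs before step 3. Maintain a set of surviving indices as follows.

1. Eliminate $j$ whenever $\ell_{kj}(t)>\beta$ for some $k$.
2. At time $t_h$, if there are two survivors $j\not\sim k$ with $s_j\wedge s_k\le r_h$, replace the zero input $u_{t_h}$ by a pulse. The guard does not count pulses.
3. At time $t_h'=t_h+n_x+1$, eliminate each $j$ for which some $k\sim j$ has $s_j\wedge s_k=r_h$ and $\ell_{jk}(t_h')\le0$.
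4. Stop at the first $t\ge t_1$ with at most one survivor. Return it, or any index if none is left.

**Example 3.1 (continued).** For $i=1$, put $y^2=2d_{10}(Z)$. The constraints in (4) give $y\le(\sqrt{y^2+1}+1)/2$, and equality is feasible. So $y=\frac43$, $R_1=\frac89$ and $D_0=D_1=\frac12$. Algorithm 3 meets the deadline $(2+o(1))L$ under both systems. The lower bound of CJI evaluates to $(4+o(1))L$ under $\theta_0$, so it does not extend to feedback.

## 5 Worked examples

*Deadlines can be much longer than means.* Take $\theta_0=[a\ \ 1]$ and $\theta_1=[0\ \ 1]$ with $a>0$. Then $R_1=a^2(1+\gamma^2)/2$. For $i=0$, program (4) reduces to the constraint $Z_{xx}\le(a\sqrt{Z_{xx}}+\gamma)^2+1$. Hence

$$R_0=\frac{a^2}{2}\left(\frac{a\gamma+\sqrt{1+\gamma^2-a^2}}{1-a^2}\right)^2\quad(a<1),\qquad R_0=\infty\quad(a\ge1).$$

Under $\theta_0$, the optimal mean stopping time is asymptotic to $L/R_0$ for $a<1$. It is of order $L^{1/3}$ for $a=1$, and equals $\log L/(2\log a)+O(1)$ for $a>1$. In all three cases the optimal deadline is asymptotic to $2L/(a^2(1+\gamma^2))$. Letting $a\uparrow1$ shows that no universal multiple of $L/R_0$, or of $L/R_0^{\rm ol}$, bounds the optimal deadline, even for stable systems.

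*No algorithm has optimal deadlines on all instances.* Let $n_x=n_u=N$ and $\gamma^2=2$. Take all $A_k=0$, with $B_0=0$ and $B_k=\mathbf e_k\mathbf e_k^\top$ for $k\ge1$. Spending all power on input $k$ shows that $D_k=1$ for every $k\ge1$. However, $\sum_kd_{0k}(Z)=\frac12\operatorname{tr}Z_{uu}$, so a plan for system $0$ separates at most $r_h$ alternatives by $r_h$. Every attainable $s$ therefore has $\max_{k\ge1}s_k\ge N$. Each algorithm loses a factor $N$ on some instance.

## 6 Conclusion

We determined the coefficient of $\log(1/\delta)$ in the sample complexity of active identification for every finite class of linear systems, both in the mean and with probability $1-\delta$. The two criteria have different answers, and only the first always admits an algorithm that is optimal for all systems.

Some questions remain. We have not made the remainder constants explicit. In the marginal case we obtain the order of the mean but not its leading constant. When $D_i=\infty$, we show only that the optimal deadline is $o(L)$. Finally, Algorithm 3 uses the fact that power is constrained in expectation, as it is in CJI. We have not determined the optimal deadlines under a constraint on every trajectory.

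## A Related works

**Finite sample system identification.** Chatzikiriakos and Iannelli (2024) and Muehlebach et al. (2025) treat finite classes under Gaussian excitation. CJI introduced the design problem studied here, and Algorithm 2 keeps their likelihood ratio stopping rule. Chatzikiriakos and Iannelli (2026) allow a misspecified class, with i.i.d. inputs and bounds that differ by a multiplicative factor. For continuous classes, active excitation is studied by Wagenmaker and Jamieson (2020) and by Ito and Proutiere (2026). Our lower bounds start from the change-of-measure method of Kaufmann et al. (2016), which Jedra and Proutiere (2019) applied to linear systems. Reversed divergences also occur in the fixed-budget bounds of Kaufmann et al.

**Experiment design.** Maximizing the smallest divergence from the current estimate is the principle of Chernoff (1959). A short preliminary stage goes back to Kiefer and Sacks (1963). Exact constants are known for controlled Markov observations on finite spaces (Nitinawarat and Veeravalli, 2015) and for uncontrolled ergodic chains (Sethi et al., 2026). Those results do not cover power constraints, unbounded states or unstable dynamics. Kerestecioğlu and Zarrop (1994) design inputs, including feedback, for change detection. The correspondence (6) between stationary covariances and controllers is standard; see Cohen et al. (2018).

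**Feedback communication.** Proposition 3.2 parallels the Pinsker–Ebert theorem that feedback at most doubles Gaussian capacity (see Cover and Pombra, 1989). Pedram and Tanaka (2020) relate closed-loop identification to feedback coding. Our pulse adapts the idea of spending high power on rare events under an expected power constraint, used for example by Kim et al. (2011). Lalitha and Javidi (2016) spend extra samples on rare events in a similar way. Lemma E.4 uses the tilting argument of Chernoff (1952).

## B Proofs for sample complexity lower bounds

Let $\operatorname{kl}$ be the binary relative entropy. We use three facts (Kaufmann et al., 2016; Garivier et al., 2019):

- $\mathrm{KL}(P\|Q)\ge\operatorname{kl}(P[\mathcal E],Q[\mathcal E])$ for every event $\mathcal E$;
- $\operatorname{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$;
- $\operatorname{kl}(a,a')\ge a\log(1/a')-\log2$.

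In lower bound proofs we set $u_t=0$ for $t\ge\tau$. Then (2) gives $\mathbb E_i\sum_{t<T}\|u_t\|^2\le\gamma^2T$, so all second moments are finite. By (3), the divergence of $\mathbb P_i$ from $\mathbb P_j$ up to a bounded stopping time $\sigma$ equals $\frac12\mathbb E_iV_{ij}(\sigma)$.

### B.1 The semidefinite program

**Lemma B.1.** *We have $R_i(J)>0$, and $R_i(J)=\infty$ if and only if all $j\in J$ are fast. There is $Z\in\mathcal Z_i$ with $\operatorname{tr}Z_{uu}\le\gamma^2$ and $d_{ij}(S_i^\top ZS_i)\ge R_i(J)$ for all slow $j\in J$.*

*Proof.* The matrix $\operatorname{diag}(I,\gamma^2I/n_u)$ is feasible and positive definite, so $R_i(J)>0$.

Consider the *reduced program*, which is (4) with $\bar\theta_i$ in place of $\theta_i$ and with the objectives $d_{ij}(S_i^\top ZS_i)$ for slow $j\in J$. The map $Z\mapsto S_iZS_i^\top$ sends feasible points of (4) to feasible points of this program and preserves the slow objectives.

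For every $\varepsilon>0$, a reduced feasible point satisfies

$$Z_{xx}\preceq(1+\varepsilon)\bar A_iZ_{xx}\bar A_i^\top+(1+\varepsilon^{-1})\bar B_iZ_{uu}\bar B_i^\top+I.$$

Choose $\varepsilon$ so that $\sqrt{1+\varepsilon}\,\bar A_i$ is stable, and iterate. This shows that the reduced feasible set is compact. In particular, $R_i(J)<\infty$ if $J$ contains a slow index.

Take a maximizer $Z$, or any feasible point if $J$ has no slow index. Let $Y=\bar\theta_iZ\bar\theta_i^\top+I-Z_{xx}\succeq0$. Adding $\sum_{t\ge0}\bar A_i^tY(\bar A_i^t)^\top$ to $Z_{xx}$ gives an element of $\mathcal Z_i$ and decreases no objective.

Finally, let all $j\in J$ be fast. With zero input, $T^{-1}\mathbb E_i\sum_{t<T}z_tz_t^\top$ is feasible for (4) by (11) below. Its objectives tend to infinity with $T$ by Lemma E.3. ∎

### B.2 Proof of Theorem 3.1

Let $\sigma$ be a bounded stopping time and $Y=\mathbb E_i\sum_{t<\sigma}z_tz_t^\top$. The noise $w_t$ is independent of $(z_t,\mathbf 1_{t<\sigma})$. Summing $\mathbb E_i[\mathbf 1_{t<\sigma}x_{t+1}x_{t+1}^\top]$ over $t$ and using $x_0=0$ gives

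$$Y_{xx}+\mathbb E_i[x_\sigma x_\sigma^\top]=\theta_iY\theta_i^\top+\mathbb E_i[\sigma]\,I.\tag{11}$$

For $\sigma=\tau\wedge T$ and for $\sigma=T$, the matrix $Y/\mathbb E_i\sigma$ is therefore feasible for (4). In both cases,

$$\min_{j\in J}\tfrac12\mathbb E_iV_{ij}(\sigma)\le R_i(J)\,\mathbb E_i\sigma.\tag{12}$$

(a) Let $\mathcal E_T=\{\tau\le T,\hat\imath=i\}$. By (12), $R_i\,\mathbb E_i\tau\ge\min_j\operatorname{kl}(\mathbb P_i[\mathcal E_T],\mathbb P_j[\mathcal E_T])$. Here $\mathbb P_j[\mathcal E_T]\le\delta$ and $\lim_T\mathbb P_i[\mathcal E_T]\ge1-\delta$. Letting $T\to\infty$ gives the claim.

(b) Let $T\ge T_k$ for some $k\in\{i,j\}$. The event $\{\tau\le T,\hat\imath=k\}$ has probability at least $1-2\delta$ under $k$, and at most $\delta$ under the other system. So the divergences in both directions are at least $\operatorname{kl}(1-2\delta,2\delta)$. Hence

$$\tfrac12\mathbb E_iV_{ij}(T)\ge\log\frac1{4.8\delta}\qquad\text{whenever }T\ge T_i\wedge T_j.\tag{13}$$

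Combine (13) with (12) at $\sigma=T_i$, once under $\mathbb P_i$ with all alternatives and once under $\mathbb P_j$ with $J=\{i\}$.

(c) At $T=T_i$, the overlap $e_T$ of Lemma E.4 is at most $\mathbb P_i[\mathcal E_T^c]+\mathbb P_j[\mathcal E_T]\le3\delta$. The lower bound in that lemma gives the claim. ∎

### B.3 Necessity in Theorem 3.3(b)

Let $s$ be attainable. Condition (ii) follows from Theorem 3.1(c) and $\chi_{ij}=\chi_{ji}$.

For (i), choose $\varepsilon=\varepsilon(\delta)\to0$ with $\varepsilon L\to\infty$ and $T_k\le(s_k+\varepsilon)L$ for all $k$. Fix $i$. Since $\bar A_i$ is stable, $\mathbb E_i\sum_{t<T}\|\bar z_t\|^2\le CT$. By averaging, each interval $[(r_h+\varepsilon)L,(r_h+2\varepsilon)L]$ contains an integer $\sigma_h$ with

$$\mathbb E_i\|\bar x_{\sigma_h}\|^2\le C/\varepsilon=o(L).$$

Put $\sigma_0=0$. The matrices

$$\frac1{\alpha_hL}\,\mathbb E_i\sum_{\sigma_{h-1}\le t<\sigma_h}\bar z_t\bar z_t^\top$$

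are bounded, so along a subsequence they converge to limits $Z_h\succeq0$.

Sum the identity $\mathbb E_i\bar x_{t+1}\bar x_{t+1}^\top=\bar\theta_i\mathbb E_i[\bar z_t\bar z_t^\top]\bar\theta_i^\top+I$ over the same range, and divide by $\alpha_hL$. The boundary terms vanish in the limit, so $Z_h\in\mathcal Z_i$. The energy bound at $\sigma_h$ gives (7).

If $j$ is slow and $s_i\wedge s_j=r_h$, then $\sigma_h\ge T_i\wedge T_j$. Dividing (13) at $T=\sigma_h$ by $L$ shows that the plan separates $j$ by $r_h$. Fast indices are separated by definition. ∎

### B.4 Proof of Proposition 3.2

Fix $p$, and stack the vectors $\sqrt{p_j}\,\Delta_{ij}z_t$ over $j\neq i$ and $t<T$. The result is the sum of an input response and a noise response. By Parseval's identity, the first has second moment at most $\gamma^2G(p)T$. The second has second moment at most $W(p)T$. If the input is independent of the noise, the cross term vanishes, which proves the first claim.

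For a general input, the sum has second moment at most $2(\gamma^2G(p)+W(p))T$. Apply this to the controller of the matrix $Z$ in Lemma B.1. Under that controller $\mathbb E_iz_tz_t^\top$ increases to $Z$, so the energy bound holds. Letting $T\to\infty$ gives $R_i\le\gamma^2G(p)+W(p)$ for every $p$, that is, $R_i\le2R_i^{\rm ol}$.

For the other inequality, the feasible set of (4) is convex and compact. The minimax theorem gives $R_i=\min_p\max_Z\sum_jp_jd_{ij}(Z)$. For $\omega\in\mathbb R$ and $u\in\mathbb C^{n_u}$ with $\|u\|=\gamma$, let $\zeta=\big((e^{\mathrm i\omega}I-A_i)^{-1}B_iu,\ u\big)$. Since $\theta_i\zeta=e^{\mathrm i\omega}\zeta_x$, the matrix

$$Z=\operatorname{Re}(\zeta\zeta^*)+\operatorname{diag}\Big(\sum_{t\ge0}A_i^t(A_i^t)^\top,\ 0\Big)$$

is feasible. It satisfies $2\sum_jp_jd_{ij}(Z)=\sum_jp_j\|F_j(\omega)u\|^2+W(p)$. Maximizing over $\omega$ and $u$ gives $R_i\ge R_i^{\rm ol}$. ∎

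## C Proofs for sample complexity upper bounds

In upper bound proofs, $\delta$ is small and the input rule is continued beyond $\tau$.

### C.1 Executing a plan

**Lemma C.1.** *Suppose Algorithm 1 has a plan for $i$. With $\mathbb P_i$-probability at least $1-C\beta^{-1/2}$, we have $\tilde\imath=i$, and $\ell_{ij}(t_h)>\beta$ for all $h$ and all $j$ that the plan separates by $r_h$.*

*Proof.* Lemma E.1(c) with $a=0$ gives $\mathbb P_i[\tilde\imath\ne i]\le Ce^{-cm}$. Consider a *reference run* that uses the same randomness, always follows the plan of $i$, and has no guard. If $\tilde\imath=i$ and the reference run stays within the guard's limit, the two runs coincide. It therefore suffices to study the reference run.

*Concentration.* Condition on the first $m$ inputs. The process up to $t_H$ is then Gaussian. The reduced state evolves under at most $2H+1$ stable matrices in succession. So its mean and covariance are bounded uniformly in $t$ and $\beta$.

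Fix a matrix $M$. Let $y$ stack $M\bar z_t$ over the first $n\le n_h$ controlled steps of segment $h$. Stability of the reduced closed loop gives

$$\|\operatorname{Cov}y\|\le C,\qquad\big|\mathbb E\|y\|^2-n\operatorname{tr}(MZ_hM^\top)\big|\le C.$$

We use $M=[0\ \ I]$, and $M=\Delta_{ij}S_i^\top$ for slow $j$. Let $\varepsilon=\min\{\gamma^2/2,1/H\}$. Apply Lemma E.2(b) and a union bound over the $O(\beta)$ choices of $(M,h,n)$. Outside an event of probability $C\beta e^{-c\log^2\beta}$, all these vectors satisfy

$$\big|\|y\|^2-n\operatorname{tr}(MZ_hM^\top)\big|\le\varepsilon b.\tag{14}$$

*The guard is inactive.* Let $\pi_g=\operatorname{tr}(Z_g)_{uu}$. The expression $\sum_{g<h}n_g(\pi_g-\gamma^2)+n(\pi_h-\gamma^2)$ is affine in $n$. By (7) it is at most $C$ at $n=0$ and at $n=n_h$, and hence in between.

Put $n'=m+\sum_{g<h}n_g+n$. On (14), the energy spent after $n$ controlled steps of segment $h$ is at most $\gamma^2n'+C+h\varepsilon b$. This is below the guard's limit $\gamma^2n'+(2h-1)\gamma^2b$.

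*Slow alternatives.* If a slow $j$ is separated by $r_h$, then (14) gives $V_{ij}(t_h)\ge2(\beta+b)-b=2\beta+b$. By (18), the probability that this holds while $\ell_{ij}(t_h)\le\beta$ is at most $e^{-c\log^2\beta}$.

*Fast alternatives.* Condition on the state at the first controlled step and on all $\eta_t$. The residuals over the $n_1$ controlled steps of segment 1 are then Gaussian. By Lemma E.3, their covariance has trace at least $cn_1^2\ge c\beta^2$. Now (19) gives $\mathbb P_i[V_{ij}(t_1)<20\beta]\le C\beta^{-1/2}$. Since $V_{ij}$ is nondecreasing, applying (17) at each $t_h$ finishes the proof. ∎

### C.2 Proof of Theorem 3.3(a)

Algorithm 2 obeys the power bound on every trajectory. Under $\mathbb P_i$, a wrong answer $k$ requires $\ell_{ki}(t)>\beta$ for some $t$. By Lemma E.1(a), the probability of a wrong answer is at most $Ne^{-\beta}\le\delta$.

Whatever $\tilde\imath$ is, the algorithm probes from a deterministic time $t_0\le C\beta$ onward. Lemma E.1(c) gives $\mathbb P_i[\tau>t_0+n]\le Ce^{\beta/2-cn}$. Thus $\tau$ is finite almost surely, and for every $t$,

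$$\mathbb E_i(\tau-t)^+\le C\beta\,\mathbb P_i[\tau>t]+C.\tag{15}$$

If $R_i<\infty$, the plan of $i$ separates every alternative by $r_1=1/R_i$. So Lemma C.1 gives $\mathbb P_i[\tau>t_1]\le C\beta^{-1/2}$. By (15), $\mathbb E_i\tau\le t_1+C\sqrt\beta$, which is the claim. If $R_i=\infty$, the claim follows from Theorem 3.4. ∎

### C.3 Sufficiency in Theorem 3.3(b)

If $s$ satisfies (i) and (ii), then $(1+\varepsilon)s$ satisfies (i), and satisfies (ii) strictly. Since $\varepsilon$ may tend to zero slowly with $\delta$, we can assume that (ii) is strict. Run Algorithm 3 under $\mathbb P_i$.

*Power.* Couple the algorithm with its pulse-free version, and consider the event of Lemma C.1 for that version. On this event, every $j\ne i$ with $s_i\wedge s_j\le r_h$ is eliminated by time $t_h$. If $s_i\le r_h$, only $i$ can survive. If $s_i>r_h$, no survivor $j$ has $s_j\le r_h$. In neither case is a pulse triggered, so by induction on $h$ the two versions agree.

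Pulses therefore occur with probability at most $C\beta^{-1/2}$. Their total energy is at most $C\beta$, so their expected energy is at most $C\sqrt\beta\le\gamma^2b$.

For $T\le t_1$, the power bound holds on every trajectory. For $T>t_1$ we have $\tau\wedge T\ge t_1$, so (10) bounds the energy outside pulses by $\gamma^2(\tau\wedge T-b)$. Adding the expected pulse energy proves (2).

*Effect of a pulse.* Let $g=\min\|M_{jk}v\|>0$, over pairs $k\not\sim j$. For each ordered pair, the triangle inequality shows that at most one candidate amplitude has

$$\|O_{jk}x+aM_{jk}v\|<gc_1\sqrt\beta/2.$$

There are more candidates than ordered pairs. So the chosen amplitude makes all these norms at least $gc_1\sqrt\beta/2$.

Let $j\not\sim i$. Given the past, the residuals at the pulse and at the next $n_x$ steps are Gaussian. Their mean is $O_{ij}x+aM_{ij}v$, and their covariance depends only on $\mathcal S$. By Markov's inequality and Lemma E.2(a), their squared norm is below $20\beta$ with probability at most $e^{20\beta-cc_1^2\beta}$. Fix $c_1$ so that this is at most $e^{-2\beta}$ for all pairs. Together with (17), this gives

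$$\mathbb P_i[\text{pulse at }t_h,\ \ell_{ij}(t_h')\le\beta]\le2e^{-2\beta}.$$

*Correctness and deadline.* Consider three events.

1. For some $k$ and $t$, $\ell_{ki}(t)>\beta$. By Lemma E.1(a), this has probability at most $Ne^{-\beta}$.
2. For some $k\sim i$, $\ell_{ik}(t_h')\le0$, where $r_h=s_i\wedge s_k$. Since $t_h'\ge r_h\beta$ and $r_h\chi_{ik}>1$, Lemma E.4 bounds the probability by $Ne^{-\beta}$.
3. A pulse occurs at some $t_h$, and $\ell_{ij}(t_h')\le\beta$ for some $j\not\sim i$. This has probability at most $2HNe^{-2\beta}\le Ne^{-\beta}$.

Their union has probability at most $\delta$. Outside it, $i$ is never eliminated.

Let $r_h=s_i$, and remain outside the union. Every $j\sim i$ is eliminated by rule 3 no later than $t_h'$. Any $j\not\sim i$ that survives until $t_h$ triggers a pulse, and is then eliminated by time $t_h'$. So the algorithm returns $i$ by time $t_h'=s_iL+o(L)$. ∎

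### C.4 Proof of Theorem 3.3(c)

The lower bounds follow from Theorem 3.1(b,c).

For the first upper bound, take any $r_1>1/D_i$. Set $s_i=r_1$, and $s_k=r_2$ for $k\ne i$, where $r_2$ is large. For system $i$, use the matrix of Lemma B.1 for $R_i$ in both segments. For $k\ne i$, use the matrix for $R_k(\{i\})$ in the first segment and the matrix for $R_k$ in the second. Conditions (i) and (ii) hold once $r_2$ is large enough. Now let $r_1\downarrow1/D_i$.

For the second upper bound, take all entries of $s$ equal to any number above $1/\min_iD_i$. Each system $k$ uses one segment with the matrix for $R_k$. ∎

## D Proof of Theorem 3.4

The facts listed in Appendix B, applied to $\{\tau\le T,\hat\imath=i\}$, show that every $\delta$-correct algorithm satisfies

$$\mathbb P_i[\tau\le T]\le\delta+\frac{\frac12\mathbb E_iV_{ij}(T)+\log2}{L}\qquad(j\ne i).\tag{16}$$

### D.1 Explosive case

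Let $\phi(t)=t^{2\kappa-2}\rho^{2t}$, and let $t^*$ be the fraction in the theorem. Then $\phi(t^*)\asymp L$.

*Lower bound.* Take $j$ with $(\rho_{ij},\kappa_{ij})=(\rho,\kappa)$. We have $\mathbb E_i\|u_l\|^2\le\gamma^2(l+1)$. Minkowski's inequality and Lemma E.3 give

$$\big(\mathbb E_i\|\Delta_{ij}z_t\|^2\big)^{1/2}\le C\sqrt{t+1}+C\sum_{l<t}\phi(t-l)^{1/2}\sqrt{l+1}\le C\phi(t+1)^{1/2}.$$

So $\mathbb E_iV_{ij}(T)\le C\phi(T)$. By (16), $\sum_{T\le t^*}\mathbb P_i[\tau\le T]=O(1)$. Hence $\mathbb E_i\tau\ge t^*-O(1)$.

*Upper bound.* Algorithm 2 probes until time $m>t^*$. Let $t^*\le t\le m$ and condition on the inputs. For every $j$, the residuals before $t$ are Gaussian with covariance trace at least $c\phi(t)$, by Lemma E.3. Equations (19) and (17) give

$$\mathbb P_i[\tau>t]\le C\sqrt{\beta/\phi(t)}+Ne^{-2\beta}\le C\rho^{-(t-t^*)}+Ne^{-2\beta}.$$

Sum this over $t^*\le t<m$, and apply (15) at $t=m$. Since $\beta\rho^{-(m-t^*)}\to0$, we get $\mathbb E_i\tau\le t^*+O(1)$. The same proof applies to an algorithm that only probes.

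### D.2 Marginal case

*Lower bound.* Take $j$ with $\rho_{ij}=1$ and $q_{ij}=q$, and let $\kappa=\kappa_{ij}$. By Lemma E.3, the noise response of the residuals before $T$ has second moment $O(T^{2\kappa})$. By Young's inequality, the input response has second moment at most

$$\Big(\|\Delta B\|+\sum_{l<T}\|\Delta AA_i^lB_i\|\Big)^2\gamma^2T.$$

By (9), the bracket is $O(T^{\kappa})$ in general, and $O(T^{\kappa-1})$ if all $Q_\lambda B_i=0$. Hence $\mathbb E_iV_{ij}(T)\le CT^q$. By (16), $\mathbb P_i[\tau\le cL^{1/q}]\le\frac12$ for a small $c$.

For white inputs independent of the noise, the input response is also $O(T^{2\kappa})$ in second moment. This gives the bound $L^{1/(q-1)}$ stated for odd $q$.

*Upper bound.* Suppose $\tilde\imath=i$ and fix any $j\neq i$. Let $U$ be the increase of $V_{ij}$ during one block. We claim that

$$\mathbb E_i[e^{-U/\beta}\mid\text{past}]\le1-c.$$

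First suppose $\rho_{ij}>1$ or $2\kappa_{ij}\ge q$. Given the past and the block's input, the residuals have covariance trace at least $cn^q\ge c\beta$. The claim follows from Lemma E.2(a).

In the remaining case, $\rho_{ij}=1$ and $q=q_{ij}=2\kappa+1$, where $\kappa=\kappa_{ij}$. With probability at least $c$, the block draws $\lambda=e^{\mathrm i\omega}$ and $\mathbf e$ such that $y=Q_\lambda B_i\mathbf e\ne0$. Summation by parts gives $\sum_{l<t}l^{\kappa-1}\zeta^l=O(t^{\kappa-1})$ for unimodular $\zeta\ne1$. By (9), the response of the residual to $\gamma\cos(\omega t)\mathbf e$ is therefore

$$f_t=\frac{\gamma t^\kappa}{\kappa}\operatorname{Re}(\lambda^{t-1}y)+O(t^{\kappa-1}).$$

We have $\|\operatorname{Re}(\lambda^ty)\|^2+\|\operatorname{Re}(\lambda^{t+1}y)\|^2\ge c$ for all $t$. For real $\lambda$ this holds because $y$ is real. Otherwise it holds because $\zeta\mapsto(\operatorname{Re}\zeta,\operatorname{Re}\lambda\zeta)$ is injective on $\mathbb C$. So the stacked response satisfies $\|f\|^2\ge cn^{2\kappa+1}\ge c\beta$.

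The block's residual vector is $f'\pm f$, where $f'$ comes from the initial state and the noise and is independent of the sign. At least one sign gives $\|f'\pm f\|\ge\|f\|$. This proves the claim.

Iterating the claim, and using Markov's inequality, (17) and $\mathbb P_i[\tilde\imath\ne i]\le Ce^{-cm}$, we obtain

$$\mathbb P_i[\tau>m+hn]\le Ne^{20}(1-c)^h+Ne^{-2\beta}+Ce^{-cm}\qquad(0\le h\le m).$$

Sum over the blocks and apply (15) at $t=m+mn$. This gives $\mathbb E_i\tau\le m+Cn=O(L^{1/q})$. ∎

## E Auxiliary results

**Lemma E.1.** *For any causal input rule and $j\ne i$:*

- (a) $\mathbb P_i[\exists t:\ell_{ji}(t)>\beta]\le e^{-\beta}$.
- (b) *For $\xi\in[0,1]$,* $\ \mathbb P_i[\ell_{ij}(t)\le a,\ V_{ij}(t)\ge a']\le\exp\big(\xi a-\xi(1-\xi)a'/2\big)$.
- (c) *If the $n$ inputs preceding a deterministic time $t$ are probing inputs, then $\mathbb P_i[\ell_{ij}(t)\le a]\le Ce^{a/2-cn}$ for $a\ge0$.*

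Taking $\xi=\frac12$ and $\xi=b/(4\beta+2b)$ in (b) gives, respectively,

$$\mathbb P_i[\ell_{ij}(t)\le\beta,\ V_{ij}(t)\ge20\beta]\le e^{-2\beta},\tag{17}$$

$$\mathbb P_i[\ell_{ij}(t)\le\beta,\ V_{ij}(t)\ge2\beta+b]\le e^{-b^2/(16\beta+8b)}.\tag{18}$$

*Proof.* By (3), the process $\exp\big(-\xi\ell_{ij}(t)+\frac12\xi(1-\xi)V_{ij}(t)\big)$ is a $\mathbb P_i$-martingale with mean one. Ville's inequality with $\xi=1$ gives (a), and Markov's inequality gives (b).

For (c), let $l\ge1$ be a probing time and condition on $z_0,\dots,z_{l-1}$. Then $u_l$ and $w_{l-1}$ are independent and keep their laws. If $\Delta A\ne0$, Lemma E.2(a) bounds the conditional mean of $e^{-\|\Delta_{ij}z_l\|^2}$ by $(1+2\|\Delta A\|_F^2)^{-1/2}<1$. If $\Delta A=0$, this mean equals $\mathbb Ee^{-\|\Delta Bu_l\|^2}<1$.

Hence $\mathbb E_ie^{-V_{ij}(t)}\le e^{-c_0(n-1)}$ for some $c_0>0$. So $\mathbb P_i[V_{ij}(t)<c_0n/2]\le Ce^{-c_0n/2}$. Now use (b) with $\xi=\frac12$ and $a'=c_0n/2$. ∎

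**Lemma E.2.** *Let $y\sim\mathcal N(\mu,\Gamma)$.*

- (a) *For $a>0$,* $\ \mathbb Ee^{-a\|y\|^2}\le(1+2a\operatorname{tr}\Gamma)^{-1/2}\exp\big(-a\|\mu\|^2/(1+2a\|\Gamma\|)\big)$.
- (b) *If $\|\Gamma\|\le C$ and $\mathbb E\|y\|^2\le C\beta$, then for fixed $\varepsilon>0$,* $\ \mathbb P\big[\,|\|y\|^2-\mathbb E\|y\|^2|>\varepsilon b\,\big]\le Ce^{-c\log^2\beta}$.

Part (a) with $a=1/\beta$ and Markov's inequality give

$$\mathbb P[\|y\|^2<20\beta]\le e^{20}(1+2\operatorname{tr}\Gamma/\beta)^{-1/2}.\tag{19}$$

*Proof.* The expectation in (a) equals $\det(I+2a\Gamma)^{-1/2}\exp(-a\mu^\top(I+2a\Gamma)^{-1}\mu)$, which implies the bound.

For (b), $\|y\|$ is a $\|\Gamma\|^{1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration (Wainwright, 2019, Theorem 2.26) states that $\mathbb P[|\|y\|-\mathbb E\|y\||\ge r]\le2e^{-r^2/(2\|\Gamma\|)}$. In particular, $\operatorname{Var}\|y\|\le C$. Take $r$ to be a small multiple of $\log\beta$, and use $\mathbb E\|y\|\le C\sqrt\beta$. ∎

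**Lemma E.3.** *Let $j$ be fast for $i$, and write $\rho=\rho_{ij}$, $\kappa=\kappa_{ij}$ and $\phi(t)=t^{2\kappa-2}\rho^{2t}$. Then $\|\Delta AA_i^t\|_F^2\le C\phi(t+1)$. For large $T$,*

$$\sum_{t<T}\sum_{l<t}\|\Delta AA_i^l\|_F^2\asymp\begin{cases}\phi(T)&\text{if }\rho>1,\\ T^{2\kappa}&\text{if }\rho=1.\end{cases}$$

*For fixed $K$, let $A_K=A_i+B_iK\Pi_i$ and $C_K=\Delta A+\Delta BK\Pi_i$. Then $\sum_{t<T}\sum_{l<t}\|C_KA_K^l\|_F^2\ge cT^2$ for large $T$.*

The two double sums are the covariance traces that the noise contributes to $T$ consecutive residuals, in open loop and under (6).

*Proof.* The upper bounds follow from (9). For $0\le l<n_x$,

$$\phi(t)^{-1/2}\Delta AA_i^{t+l}=\sum_{|\lambda|=\rho}\lambda^l(\lambda/\rho)^tQ_\lambda+o(1)\qquad(t\to\infty).$$

The Vandermonde matrix $(\lambda^l)_{l,\lambda}$ is injective, and some $Q_\lambda$ is nonzero. Therefore $\sum_{l<n_x}\|\Delta AA_i^{t+l}\|_F^2\ge c\phi(t)$ for large $t$. Summing gives the lower bounds.

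Let $E$ be the spectral projector of $A_i$ onto $\mathcal V_i$. Since $\Pi_i$ vanishes on $\mathcal V_i$, we have $C_KA_K^tE=\Delta AA_i^tE=\Delta AA_i^t+o(1)$. Hence $\sum_{l<n_x}\|C_KA_K^{t+l}\|_F^2\ge c$ for large $t$, and the last claim follows. ∎

**Lemma E.4.** *Let $j\sim i$. Then $0<\chi_{ij}<\infty$. The overlap $e_T=\int\min\{d\mathbb P_i,d\mathbb P_j\}$ of the laws of the data up to time $T$ does not depend on the input rule. Moreover,*

$$e_T\ge\tfrac1{120}\,e^{-T\chi_{ij}-8\sqrt{n_xT}},\qquad\mathbb P_i[\ell_{ij}(T)\le0]\le e_T\le e^{-T(\chi_{ij}-o(1))}\quad(T\to\infty).$$

*Proof.* Equivalence gives $\Delta B=0$ and $\Delta AA_i^tB_i=0$ for all $t$. So under $\mathbb P_i$, the ratio $\ell=\ell_{ij}(T)$ is a function of the noise alone. Also $e_T=\mathbb E_i\min\{1,e^{-\ell}\}\ge\mathbb P_i[\ell\le0]$. We may therefore take $u=0$.

The trajectory then has centered Gaussian densities $f_i,f_j$, whose precision matrices $\Omega_i,\Omega_j$ have determinant one. Put $\Omega^\xi=(1-\xi)\Omega_i+\xi\Omega_j$ and

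$$\psi_T(\xi)=-\log\int f_i^{1-\xi}f_j^{\xi}=\tfrac12\log\det\Omega^\xi.$$

Since $A_i\ne A_j$, for $T\ge2$ this function is strictly concave, and it vanishes at $0$ and $1$. Hence $\chi_{ij}>0$. The norm of $\Omega^\xi$ is bounded uniformly in $T$, so $\chi_{ij}<\infty$.

*Upper bound.* In the integral for horizon $T+T'$, integrate out the last $T'$ states first. Their exponent is $-\frac12$ times a nonnegative quadratic function whose quadratic part has matrix $\Omega^\xi(T')$. So this inner integral is at most $e^{-\psi_{T'}(\xi)}$.

Thus $\psi_T(\xi)$ is superadditive in $T$. By Fekete's lemma, $\psi_T(\xi)/T$ tends to its supremum over $T$, and hence $\max_\xi\psi_T(\xi)/T\to\chi_{ij}$. Since $e_T\le e^{-\psi_T(\xi)}$ for every $\xi$, the upper bound follows.

*Lower bound.* For $T\le1$ we have $e_T=1$. For $T\ge2$, let $\xi\in(0,1)$ maximize $\psi_T$. Exchanging $i$ and $j$ if necessary, assume $\xi\le\frac12$. Under $\mathbb Q=\mathcal N(0,(\Omega^\xi)^{-1})$,

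$$e_T=e^{-\psi_T(\xi)}\,\mathbb E_{\mathbb Q}\min\{e^{\xi\ell},e^{-(1-\xi)\ell}\},\qquad\mathbb E_{\mathbb Q}\ell=\psi_T'(\xi)=0.$$

So $\ell$ is distributed as $\frac12\sum_k\mu_k(g_k^2-1)$. Here the $g_k$ are independent standard normal variables, and the $\mu_k$ are the $n_xT$ eigenvalues of $(\Omega^\xi)^{-1}(\Omega_j-\Omega_i)$.

Positivity of $\Omega_i$ and $\Omega_j$ gives $-1/(1-\xi)<\mu_k<1/\xi$. Hence $\sigma^2=\operatorname{Var}_{\mathbb Q}\ell\le n_xT/(2\xi^2)$. The fourth cumulant is $3\sum_k\mu_k^4\le12\sigma^4$, so $\mathbb E_{\mathbb Q}\ell^4\le15\sigma^4$.

By Hölder's inequality, $\mathbb E_{\mathbb Q}|\ell|\ge\sigma/\sqrt{15}$. By Cauchy–Schwarz, $\frac12\mathbb E_{\mathbb Q}|\ell|=\mathbb E_{\mathbb Q}\ell^-\le\sigma\,\mathbb Q[\ell<0]^{1/2}$. So $\mathbb Q[\ell<0]\ge\frac1{60}$, and Chebyshev's inequality gives

$$\mathbb Q[-11\sigma\le\ell<0]\ge\tfrac1{60}-\tfrac1{121}\ge\tfrac1{120}.$$

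On this event the minimum above equals $e^{\xi\ell}\ge e^{-8\sqrt{n_xT}}$. Since $\psi_T(\xi)\le T\chi_{ij}$, the lower bound follows. ∎
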